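# Weyl Asymptotics and Zenneck Modes for Non-Hermitian Maxwell Eigenproblems in Photonic Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic distribution of the complex eigenvalues of a two-phase absorbing photonic crystal with a Lipschitz interface. At a frozen frequency, the eigenvalues lie in the sector spanned by $1$ and the inverse dielectric coefficient $\eta$. For every nonreal $\eta$ outside a polar set, we prove that all but a vanishing proportion of them follow the two edges of this sector. Each edge carries the Weyl law of one phase. A third family follows the direction $1+\eta$ and is counted by the area of the interface. This surface law holds in the mean over $\eta$. If the interface is $C^1$, both laws hold for every nonreal $\eta$. For a Lorentz material whose damping lies below an explicit threshold, we obtain a large-cell Weyl law for the nonlinear eigenproblem with no exceptional parameters, away from two plasmonic segments and the zeros and poles of the permittivity. As a consequence of the analysis, the right Rayleigh quotient agrees asymptotically, in mean square, with the exact eigenvalue derivative.

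## 1. Introduction

Absorption makes the Maxwell eigenproblem of a photonic crystal non-Hermitian. In a two-phase crystal, the inverse dielectric coefficient equals $1$ in the background $\Omega_0$ and a complex number $\eta$ in the material $\Omega_1$. At a frozen frequency, the energy identity confines the eigenvalues $\mu_i$ to the sector spanned by $1$ and $\eta$. The position of an eigenvalue within the sector records how its mode divides its energy between the phases.

Jin and Xie [15] solve the dispersive problem by repeated frozen-frequency eigensolves. They compare $\mu_i$ with the eigenvalue $\nu_i$ of the Hermitian part, and they replace $d\mu_i/d\eta$ by the material Rayleigh quotient $q_i$. Their bounds for both comparisons assume that the relative gap of $\nu_i$ exceeds $|\operatorname{Im}\eta|/\operatorname{Re}\eta$. For the continuous operator with $\operatorname{Im}\eta\neq0$, this holds for only finitely many $i$, since $\nu_{i+1}/\nu_i\to1$. We ask where the eigenvalues go, and what $q_i$ measures, once this gap is lost.

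The Hermitian Maxwell operator obeys Weyl's law with nonsmooth coefficients [3]. For a complex leading coefficient, the corresponding law can fail even when the coefficient is analytic [16], and general results give two-sided bounds rather than asymptotics [1]. Counting laws along rays are known for smooth elliptic systems with suitably separated symbol eigenvalues [4] and for piecewise constant systems on an interval [9]. Random perturbations restore Weyl's law for smooth operators [5]. A Weyl-type law for open optical cavities is suggested numerically in [2]. Surface waves on a flat absorbing interface go back to Zenneck [20], and flat dispersive interfaces are treated spectrally in [11]. Surface eigenvalues created by a dissipative boundary condition are counted in [8]. To our knowledge, no Weyl law was known for a complex contrast across a Lipschitz interface.

The difficulty is that the two unbounded edges cut the sector off from the region where the problem is coercive. Edges and corners of the interface also prevent a parametrix construction inside the sector. We therefore let $\eta$ vary as well. In two complex variables, the sector communicates with the coercive region through very large and very small negative values of $\eta$. A determinant attached to the interface then transports information from the trivial case $\eta=1$.

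Several ingredients come from earlier work. The determinant is a regularized version of the Toeplitz operator determinants of Widom [19] and Ehrhardt [12]. The use of plurisubharmonic functions to pass from one parameter value to generic values follows Christiansen [7] and Dinh and Vu [10]. Surface terms on Lipschitz boundaries were obtained from tangent half-spaces by Brown [6].

We establish the following results for a Lipschitz interface $S$ and a fixed Bloch vector outside the reciprocal lattice.

- For every nonreal $\eta$ outside a polar set, the eigenvalues with $|\mu_i|\le r$ near the directions $1$ and $\eta$ number asymptotically $|\Omega_0|r^{3/2}/(3\pi^2)$ and $|\Omega_1|(r/|\eta|)^{3/2}/(3\pi^2)$. The others number $O(r\log^2r)$.
- In the mean over nonreal $\eta$, these other eigenvalues follow the direction $1+\eta$ and number asymptotically $|S|r/(4\pi|1+\eta|)$. If $S$ is $C^1$, all three laws hold for every nonreal $\eta$.
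- The derivative defect $d\mu_i/d\eta-q_i$ is asymptotically negligible in mean square over $i$ and nonreal $\eta$. No gap condition is needed.
- For every Lorentz law with $0<\Gamma<2\min\{\omega_0,\omega_p\}$, the nonlinear eigenfrequencies of a large cell follow the real axis and the bulk dispersion curves with explicit densities. This holds away from two plasmonic segments and the zeros and poles of the permittivity.

Section 2 fixes the operator and its parameter domain. Section 3 splits the spectral determinant into a volume term and a surface term. Section 4 derives the counting laws and a counterpart for the mimetic matrices of [15]. Section 5 summarizes the results and their limits.

## 2. Model Problem

### 2.1. The Frozen Operator

Let $\Lambda$ be a lattice with reciprocal lattice $\Lambda^*$, and fix a real Bloch vector $k\notin\Lambda^*$. The open set $\Omega_1\subset\mathbb R^3/\Lambda$ has a nonempty boundary $S$, which is locally a Lipschitz graph with $\Omega_1$ on one side. We denote the complement of $\overline{\Omega_1}$ by $\Omega_0$.

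We dilate the crystal by a factor $L\ge1$ and write $\mathbb T_L=\mathbb R^3/L\Lambda$. Quasi-periodic fields on $\mathbb T_L$ have Fourier frequencies $\xi\in L^{-1}(k+\Lambda^*)$. We identify a matrix function of $\xi$ with its Fourier multiplier. Let $M$ be multiplication by the indicator of $L\Omega_1$, and set
$$
M_0=1-M,\qquad \Pi=I-\frac{\xi\xi^\top}{|\xi|^2},\qquad R=\frac{\Pi}{|\xi|^2},\qquad A_\eta=1+(\eta-1)\Pi M\Pi .
$$
On divergence-free fields, the frozen operator is
$$
K_\eta=\operatorname{curl}(M_0+\eta M)\operatorname{curl}=\operatorname{curl}A_\eta\operatorname{curl}.
$$

The first lemma leaves two gaps in the set of negative contrasts for which $A_\eta$ is singular.

**Lemma 2.1.** *There is $\beta\ge1$, independent of $L$, such that the spectra of $\Pi M\Pi$ and $M\Pi M$ lie in $\{0,1\}\cup[\frac1{1+\beta},\frac{\beta}{1+\beta}]$.*

*Proof.* Dilation shows that the spectra do not depend on $L$. The operator $\Pi'=1-\Pi$ projects onto gradients. Every quasi-periodic $H^1$ function on $\Omega_j$ extends to the torus, and the gradients of these functions form a closed subspace by Rellich's theorem. Thus $M\Pi'$ and $M_0\Pi'$ have closed ranges, so the spectra of $\Pi'M\Pi'$ and $\Pi'M_0\Pi'$ do not accumulate at $0$. These two operators sum to $\Pi'$, so the first spectrum does not accumulate at $1$ either. Finally, $M\Pi M=M-M\Pi'M$, and $PQP$ and $QPQ$ have the same nonzero spectrum for any orthogonal projections $P,Q$. ∎

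Consequently, $A_\eta$ and $1+(\eta-1)M\Pi M$ are invertible for $\eta$ in
$$
\mathcal G=\mathbb C\setminus\bigl(\{0\}\cup[-\beta,-\beta^{-1}]\bigr).
$$
For these $\eta$, the operator $K_\eta$ has a compact inverse. We denote its eigenvalues at $L=1$ by $\mu_i(\eta)$, ordered by modulus and repeated according to algebraic multiplicity. At scale $L$ the eigenvalues are $\mu_i/L^2$. They are the zeros in $z$ of the spectral determinant
$$
F_L(\eta,z)={\det}_2\bigl(1-zA_\eta^{-1}R\bigr),\qquad(\eta,z)\in\mathcal G\times\mathbb C,
$$
where $\det_2$ is the regularized determinant for Hilbert–Schmidt perturbations.

### 2.2. Parameter Domain

Throughout, $w=z/\eta$, and logarithms, arguments, and powers take their principal values. We define
$$
\begin{aligned}
\mathcal O&=\{(\eta,z):\eta\in\mathcal G,\ z\notin[0,\infty),\ w\notin[0,\infty)\},\\
\mathcal C&=\{(\eta,z)\in\mathcal O:|\arg(-z)-\arg(-w)|<\pi\},\\
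\mathcal Z&=\{(\eta,z)\in\mathcal O:z=(1+\eta)s\text{ for some }s>0\}.
\end{aligned}
$$
For nonreal $\eta$, a point of $\mathcal O$ belongs to $\mathcal C$ exactly when $z$ lies outside the sector spanned by $1$ and $\eta$. All points of $\mathcal O$ with $\eta>0$ belong to $\mathcal C$. The set $\mathcal Z$ is closed in $\mathcal O$ and contains no point with real $\eta$.

**Lemma 2.2.** *The sets $\mathcal C$, $\mathcal O\setminus\mathcal Z$, and $\mathcal O$ are connected. The determinant $F_L$ has no zero in $\mathcal C$.*

*Proof.* The set $\mathcal C$ is convex in the coordinates $(\log(-z),\log(-w))$. Its closure contains the points of $\mathcal O$ with $\eta<0$. The remaining points of $\mathcal O\setminus\mathcal Z$ with $\operatorname{Im}\eta>0$ form two connected sets,
$$
0<\arg z<\arg(1+\eta)\qquad\text{and}\qquad\arg(1+\eta)<\arg z<\arg\eta .
$$
We keep $z=\mathrm i$ and let $\eta$ cross the negative axis from above. A crossing to the left of $-\beta$ joins the first set to $\mathcal C$. A crossing in $(-\beta^{-1},0)$ joins the second set to $\mathcal C$. Conjugation treats $\operatorname{Im}\eta<0$. Since $\mathcal Z$ is nowhere dense, $\mathcal O$ is connected as well.

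An eigenvalue has the form $z=t_0+\eta t_1$ with $t_0,t_1\ge0$. This gives $-1=t_0/(-z)+t_1/(-w)$, which is impossible in $\mathcal C$. ∎

### 2.3. Analytic Tools

We use the following standard facts from [14] and [13, 17]. The symbol $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm. Constants are independent of $L$ and locally uniform in the parameters.

**(P1)** Let $v_j$ be plurisubharmonic on a connected open set, locally uniformly bounded above, and bounded below at one point. Then $(v_j)$ is precompact in $L^1_{\rm loc}$. If $v_j\to v$ in $L^1_{\rm loc}$, then $v$ can be taken plurisubharmonic, and $\limsup v_j\le v$ everywhere, with equality almost everywhere. For pluriharmonic $v_j$, the convergence is locally uniform.

**(P2)** For a holomorphic function $f\not\equiv0$, the current $\frac{\mathrm i}{\pi}\partial\bar\partial\log|f|$ is integration over the zeros of $f$, with multiplicity. In one variable, it is the zero-counting measure $\frac1{2\pi}\Delta\log|f|$.

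**(D)** We have $\log|\det_2(1+X)|\le\frac12\|X\|_2^2$. For a holomorphic Hilbert–Schmidt family $X(z)$, the order of a zero of $\det_2(1+X(z))$ is the multiplicity of the operator function $1+X(z)$. This multiplicity is unchanged by invertible holomorphic factors and by the passage from $1+BC$ to $1+CB$.

## 3. Factorization of the Spectral Determinant

### 3.1. The Interface Determinant

We call a symbol $d$ *admissible* if it is $C^1$ away from $0$ and
$$
|d(\xi)|+|\xi||\nabla d(\xi)|\le C_d(1+|\xi|)^{-2}.
$$
Such a symbol belongs to $H^1(\mathbb R^3)$. Its commutator with $M$ has the size of the interface.

**Lemma 3.1.** *For admissible $d$,*
$$
\|[d,M]\|_2\le CC_dL,\qquad \limsup_{L\to\infty}L^{-1}\|[d,M]\|_2\le C\|d\|_{H^1}.
$$

*Proof.* Let $\check d$ be the convolution kernel on $\mathbb T_L$, and let $|y|$ be the distance to $0$ on this torus. A translation by $y$ changes $L\Omega_1$ on a set of measure at most $L^2|S||y|$. Hence
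$$
\|[d,M]\|_2^2\le L^2|S|\int|\check d(y)|^2|y|\,dy\le L^2|S|\int|\check d(y)|^2(1+|y|^2)\,dy .
$$
For a basis $g_j$ of $\Lambda^*$, we have $|y|\le CL\sum_j|e^{\mathrm ig_j\cdot y/L}-1|$. By Parseval's identity, the last integral is at most
$$
CL^{-3}\sum_\xi\Bigl(|d(\xi)|^2+L^2\sum_j|d(\xi+g_j/L)-d(\xi)|^2\Bigr).
$$
The terms with $|\xi|\le C/L$ contribute $O(C_d^2/L)$. The others form a Riemann sum dominated by the integrable function $CC_d^2(1+|\xi|^{-2})(1+|\xi|)^{-4}$. Both assertions follow. ∎

For $(\eta,z)\in\mathcal O$, we introduce the symbols
$$
e_z=\frac{\Pi}{|\xi|^2-z},\qquad a=|\xi|^2e_z,\qquad d=\Pi\bigl[\log(|\xi|^2-w)-\log(|\xi|^2-z)\bigr].
$$
The symbols $e_z$ and $d$ are admissible. With $b_0=1+(\eta-1)\Pi$, we have
$$
b:=b_0\exp(d)=1+(\eta-1)a .
$$
Let $W(c)=McM$, acting on the range of $M$. Lemma 2.1 shows that $W(b_0)$ is invertible. We define $X$ by
$$
1+X=W(b_0)^{-1}W(b)\exp(-W(d)).
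$$
Differentiating $W(b_0\exp(sd))\exp(-sW(d))$ with respect to $s$ gives
$$
X=W(b_0)^{-1}\int_0^1Mb_0\exp(sd)\,M_0[d,M]\,\exp(-sW(d))\,ds. \tag{3.1}
$$
Thus $X$ is a holomorphic Hilbert–Schmidt family. The *interface determinant* is $D_L=\det_2(1+X)$.

**Proposition 3.2.** *On $\mathcal O$, the functions $D_L$ and $F_L$ have the same zeros with the same multiplicities. Moreover,*
$$
\log|D_L|\le CL^2\ \text{ on }\mathcal O,\qquad D_L=1\ \text{ for }\eta=1,\qquad \log|D_L|\ge-CL^2\ \text{ on }\mathcal C. \tag{3.2}
$$

*Proof.* We have
$$
A_\eta-zR=(1-zR)\bigl(1+(\eta-1)aM\Pi\bigr). \tag{3.3}
$$
The first factor is invertible. We apply (D) with $B=(\eta-1)aM$ and $C=M\Pi$, for which $1+CB=M_0+W(b)$. It follows that $D_L(\eta,\cdot)$ and $F_L(\eta,\cdot)$ have the same zeros and orders for every $\eta$. These zeros are isolated, because $F_L(\eta,0)=1$. Hence the zero divisors agree in two variables as well.

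The upper bound follows from (3.1), Lemma 3.1, and (D). For $\eta=1$ we have $d=0$ and $X=0$. By Lemma 2.2, $L^{-2}\log|D_L|$ is pluriharmonic on the connected set $\mathcal C$. It is locally bounded above and vanishes for $\eta=1$, so Harnack's inequality gives the lower bound. ∎

### 3.2. The Volume Term

The quotient $F_L/D_L$ carries the volume asymptotics. Its limit is described by
$$
U(\eta,z)=-\frac1{3\pi}\operatorname{Re}\bigl[|\Omega_0|(-z)^{3/2}+|\Omega_1|(-w)^{3/2}\bigr].
$$
This function is continuous on $\mathcal G\times\mathbb C$ and pluriharmonic on $\mathcal O$. Computing the jump of the normal derivative across the positive axis gives
$$
\frac1{2\pi}\Delta\Bigl(-\frac1{3\pi}\operatorname{Re}(-z)^{3/2}\Bigr)=\frac{\sqrt s\,ds}{2\pi^2}\quad\text{on }z=s\geq0. \tag{3.4}
$$

**Proposition 3.3.** *We have $\log|F_L|\le CL^3$ locally on $\mathcal G\times\mathbb C$. As $L\to\infty$,*

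1. *$L^{-3}\log|F_L/D_L|\to U$ locally uniformly on $\mathcal O$;*
2. *$L^{-3}\log|F_L|\to U$ in $L^1_{\rm loc}(\mathcal G\times\mathbb C)$.*

*Proof.* Let $g(t)=t^2/(1+t)$. Then $\log|(1-x)e^x|\le Cg(|x|)$, and $g(e^s)$ is increasing and convex. Weyl's inequality between eigenvalues and singular values gives
$$
\log|F_L|\le C\sum_\xi g(C|\xi|^{-2})\le CL^3 .
$$

We first identify the limit for $|\eta-1|<\frac12$ and $\operatorname{Re}z<0$. There $\|a\|\le1$, and (3.3) gives
$$
\partial_z^2\log F_L=-\operatorname{tr}Y^2,\qquad Y=(A_\eta-zR)^{-1}R=\bigl(1+(\eta-1)aM\bigr)^{-1}e_z .
$$
In particular, $\|Y\|_2^2\le4\|e_z\|_2^2\le CL^3|z|^{-1/2}$, uniformly as $z\to0$.

Put $\tilde e=e_w/\eta$, so that $b\tilde e=e_z$. Then
$$
\bigl(1+(\eta-1)aM\bigr)(M_0e_z+M\tilde e)=e_z+(\eta-1)\bigl(a[M,\tilde e]-[M,a\tilde e]\bigr).
$$
By Lemma 3.1, $Y-M_0e_z-M\tilde e$ has Hilbert–Schmidt norm $O(L)$. Commuting the projections with the symbols once more yields
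$$
\operatorname{tr}Y^2=\operatorname{tr}M_0e_z^2+\operatorname{tr}M\tilde e^2+O(L^{5/2})
=\frac{L^3}{4\pi}\Bigl(\frac{|\Omega_0|}{\sqrt{-z}}+\frac{|\Omega_1|}{\eta^2\sqrt{-w}}+o(1)\Bigr).
$$
The last step uses $2(2\pi)^{-3}\int(|\xi|^2-z)^{-2}d\xi=(4\pi\sqrt{-z})^{-1}$. Both $\log F_L$ and $\partial_z\log F_L$ vanish at $z=0$. Two integrations and dominated convergence give $L^{-3}\log|F_L|\to U$ on this open set.

By (P1), the families $L^{-3}\log|F_L|$ and $L^{-2}\log|D_L|$ are precompact in $L^1_{\rm loc}$. Hence the pluriharmonic functions $L^{-3}\log|F_L/D_L|$ form a normal family on $\mathcal O$. Every limit equals $U$ on an open set, and therefore on the connected set $\mathcal O$. This proves the first assertion. The second follows from precompactness, since $\mathcal O$ has full measure in $\mathcal G\times\mathbb C$. ∎

### 3.3. The Surface Term

The formulas defining $X$ also make sense on $\mathbb R^3$, with $M$ the indicator of a half-space. We explain this limit first.

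Let $\mathfrak A$ be the $C^*$-algebra of bounded families $(Y_L)_{L\ge1}$ generated by $M$ and the multipliers whose symbols are bounded and continuous away from $0$. By Lemma 2.1 and (3.1), $X$ belongs to $\mathfrak A$ after extension by zero.

Let $y\in S$ be a point with a tangent plane and outer normal $n$. We center a fundamental cell at $Ly$ and extend fields by zero outside this cell. The operator $M$ converges strongly to the indicator $M_n$ of $\{x\cdot n<0\}$. For test fields, the matrix elements of a multiplier and the norms of its images are Riemann sums. Thus each multiplier and its adjoint also converge strongly. Every $Y\in\mathfrak A$ therefore has a strong limit $Y_n$, and $Y\mapsto Y_n$ is a $*$-homomorphism. In particular, the spectrum of $M_n\Pi M_n$ satisfies the inclusion of Lemma 2.1.

The tangential Fourier transform decomposes $Y_n$ into fibers $Y_n(\xi')$ on $L^2(\mathbb R)^3$. Fix a real $\psi\in C_c^\infty(\mathbb R^3)$ with $\int\psi^2=1$, and let $\psi_x$ be its translate by $x$. The trace per unit area is
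$$
\tau(Y_n)=\frac1{(2\pi)^2}\int_{\mathbb R^2}\operatorname{tr}Y_n(\xi')\,d\xi'=\int_{\mathbb R}\operatorname{tr}(\psi_{sn}Y_n\psi_{sn})\,ds .
$$
We use it for nonnegative operators and for operators whose fibers have integrable trace norms. The kernel calculation in Lemma 3.1 gives
$$
\tau\bigl(|[d,M_n]|^2\bigr)\le C\|d\|_{H^1}^2. \tag{3.5}
$$

For $\xi'\ne0$, the fibers of $M_n\Pi M_n$ are unitarily equivalent by rotation and scaling. Each $X_n(\xi')$ is consequently a holomorphic Hilbert–Schmidt family on $\mathcal O$. We define
$$
\Phi(\eta,z)=\frac1{(2\pi)^2}\int_{\mathbb R^2}\log\bigl|{\det}_2(1+X_n(\xi'))\bigr|\,d\xi' .
$$
Rotation shows that $\Phi$ is independent of $n$. The next lemma identifies its singularities with the Zenneck waves.

**Lemma 3.4.** *The function $\Phi$ is plurisubharmonic on $\mathcal O$, pluriharmonic on $\mathcal O\setminus\mathcal Z$, and zero for $\eta=1$. For nonreal $\eta$, the measure $\frac1{2\pi}\Delta_z\Phi$ is the image of $ds/(4\pi)$ under $s\mapsto(1+\eta)s$, $s>0$.*

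*Proof.* We take $n=(0,0,1)^\top$ and $\xi'\neq0$. As in Proposition 3.2, the order of a zero of the fiber determinant is the algebraic multiplicity of $z$ as an eigenvalue of the fiber of $K_\eta$. Put
$$
\kappa_0=\sqrt{|\xi'|^2-z},\qquad\kappa_1=\sqrt{|\xi'|^2-w}.
$$
Both have positive real parts. An eigenfield belongs to $H^1$ and has the form $H=e^{-\kappa_j|x_3|}H(0)$ in phase $j$. The divergence constraint on the two sides gives
$$
\mathrm i\xi'\cdot H'(0)=\kappa_0H_3(0)=-\kappa_1H_3(0),
$$
where $H'=(H_1,H_2)$. Hence $H_3=0$ and $\xi'\cdot H'=0$. Continuity of the tangential part of $(M_0+\eta M)\operatorname{curl}H$ then reads
$$
(\kappa_0+\eta\kappa_1)H'(0)=0. \tag{3.6}
$$

If $\kappa_0+\eta\kappa_1=0$, then $\eta\ne1$, and squaring gives $z=(1+\eta)|\xi'|^2$. Conversely, suppose that $z=(1+\eta)|\xi'|^2$ and $\phi=\arg\eta\in(0,\pi)$. Then
$$
\kappa_0=|\xi'||\eta|^{1/2}e^{\mathrm i(\phi-\pi)/2},\qquad \kappa_1=|\xi'||\eta|^{-1/2}e^{\mathrm i(\pi-\phi)/2},
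$$
so $\kappa_0+\eta\kappa_1=0$. The case $\phi<0$ follows by conjugation.

The eigenspace is spanned by $ft$, where $f=e^{-\kappa_j|x_3|}$ and $t$ is a real tangential unit vector orthogonal to $\xi'$. The adjoint eigenfield is $\bar ft$. Their pairing is
$$
\int f^2\,dx_3=\frac1{2\kappa_0}+\frac1{2\kappa_1}\ne0 .
$$
The eigenvalue is therefore algebraically simple.

The integrand defining $\Phi$ is at most $\frac12\|X_n(\xi')\|_2^2$. By (3.1), (3.5), and the mean value inequality in $(\eta,z)$, it has a locally uniform integrable majorant. Thus $\Phi$ is plurisubharmonic. It vanishes for $\eta=1$, so it is locally integrable. Fubini's theorem and (P2) give the remaining assertions, since $(2\pi)^{-2}d\xi'$ becomes $ds/(4\pi)$ under $s=|\xi'|^2$. ∎

We next bound $D_L$ from above by its half-space counterpart. This step needs no resolvent estimate.

**Proposition 3.5.** *At every point of $\mathcal O$,*
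$$
\limsup_{L\to\infty}L^{-2}\log|D_L|\le|S|\Phi .
$$

*Proof.* Put $Z=X+X^*+X^*X\ge-1$ and $f(t)=t-\log(1+t)\in[0,\infty]$. The product rule for $\det_2$ gives
$$
2\log|D_L|=\|X\|_2^2-\operatorname{tr}f(Z). \tag{3.7}
$$
The same identity holds on each half-space fiber. We treat its two terms separately.

Let $d'$ be a symbol whose convolution kernel belongs to $C_c^\infty(\mathbb R^3)$. Define $X'$ by replacing only the factor $[d,M]$ in (3.1) with $[d',M]$. Cyclicity of the trace gives, for some $B\in\mathfrak A$,
$$
\|X'\|_2^2=\operatorname{tr}\bigl(B[d',M]\bigr)=\int_{\mathbb T_L}\operatorname{tr}\bigl(\psi_xB[d',M]\psi_x\bigr)\,dx .
$$
The operator
$$
[d',M]\psi_x=d'\psi_xM-Md'\psi_x
$$
vanishes unless $x$ lies within a fixed distance of $LS$. For large $L$, the operator $d'\psi_x$ is a translate of one fixed trace-class operator. The integrand is therefore uniformly bounded.

We use a partition of unity subordinate to graph charts of $S$. In a chart with transversal unit vector $v$, write $x=Ly+sv$ with $y\in S$. Then $dx=L^2|n\cdot v|\,dS(y)\,ds$, and $s$ stays in a bounded interval. For almost every $y$, strong convergence implies convergence of the integrand to its half-space value. Dominated convergence yields
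$$
L^{-2}\|X'\|_2^2\to\int_S\tau(X_n'^*X_n')\,dS .
$$
The symbols $d'$ are dense in $H^1$. By Lemma 3.1 and (3.5), we may let $d'\to d$ and obtain
$$
L^{-2}\|X\|_2^2\to|S|\,\tau(X_n^*X_n). \tag{3.8}
$$

For the second term, let $f_m=\min\{f,m\}$, so that $f_m(Z)\in\mathfrak A$. The nonnegative quantity $\operatorname{tr}(\psi_xf_m(Z)\psi_x)$ is lower semicontinuous under strong convergence. We apply Fatou's lemma in the same charts on $|s|\le\rho$, and then let $\rho\to\infty$ and $m\to\infty$. This gives
$$
\liminf_{L\to\infty}L^{-2}\operatorname{tr}f(Z)\ge|S|\,\tau(f(Z_n)).
$$
Together with (3.7) and (3.8), this proves the bound. ∎

The maximum principle turns this inequality into an asymptotic formula.

**Theorem 3.6.** *As $L\to\infty$, we have $L^{-2}\log|D_L|\to|S|\Phi$ in $L^1_{\rm loc}(\mathcal O)$.*

*Proof.* The family is precompact by (3.2) and (P1). Let $v$ be a subsequential limit. Proposition 3.5 gives $v\le|S|\Phi$ almost everywhere, and hence everywhere, since both functions are plurisubharmonic. At $\eta=1$, property (P1) gives $v\ge0=|S|\Phi$.

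Thus $v-|S|\Phi$ is a nonpositive plurisubharmonic function on $\mathcal O\setminus\mathcal Z$ that attains the value $0$. This set is connected by Lemma 2.2, so the difference vanishes there. The set $\mathcal Z$ has measure zero. ∎

## 4. Distribution of the Eigenvalues

### 4.1. Frozen Frequency

Both the frozen and the nonlinear eigenproblems restrict $F_L$ to a holomorphic curve. One lower bound in each component of the curve is enough to count the zeros.

**Proposition 4.1.** *Let $V\subset\mathbb C$ be open, and let $p:V\to\mathcal G\times\mathbb C$ be holomorphic with $p^{-1}(\mathcal O)$ of full measure in $V$. Let $L\to\infty$ along a sequence, with $1\le m_L=o(L)$. Suppose that each component of $p^{-1}(\mathcal O)$ contains a fixed point at which*
$$
\log|D_L\circ p|\ge-Cm_LL^2 .
$$
*Then $L^{-3}\log|F_L\circ p|\to U\circ p$ in $L^1_{\rm loc}(V)$. Each compact subset of $p^{-1}(\mathcal O)$ contains $O(m_LL^2)$ zeros of $F_L\circ p$.*

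*Proof.* By (3.2) and (P1), the functions $(m_LL^2)^{-1}\log|D_L\circ p|$ are bounded in $L^1_{\rm loc}(p^{-1}(\mathcal O))$. The zero count follows from (P2). Proposition 3.3(1) gives the asserted convergence on $p^{-1}(\mathcal O)$. The bound $\log|F_L|\le CL^3$ and (P1) extend it to $V$. ∎

For nonreal $\eta$, choose $\delta>0$ so small that the closed sectors of half-angle $\delta$ about the directions $1$, $\eta$, and $1+\eta$ meet only at $0$. Let $n_0(r)$, $n_1(r)$, and $n_Z(r)$ count the eigenvalues with $|\mu_i|\le r$ in these three sectors. Let $n_*(r)$ count the remaining eigenvalues with $|\mu_i|\le r$. Recall that a polar set has zero area and Hausdorff dimension zero.

**Theorem 4.2.** *Let $S$ be Lipschitz. The following statements hold as $r\to\infty$.*

*(i) There is a polar set $\mathcal E$, depending on the geometry and $k$, such that for every $\eta\notin\mathbb R\cup\mathcal E$ and every such $\delta$,*
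$$
n_0(r)\sim\frac{|\Omega_0|}{3\pi^2}r^{3/2},\qquad n_1(r)\sim\frac{|\Omega_1|}{3\pi^2}\Bigl(\frac r{|\eta|}\Bigr)^{3/2}, \tag{4.1}
$$
*and $n_Z(r)+n_*(r)=O(r\log^2r)$.*

*(ii) If $E\subset\mathbb C\setminus\mathbb R$ is compact and $\delta$ is sufficiently small, then*
$$
\int_E\left(\Bigl|\frac{n_Z(r)}r-\frac{|S|}{4\pi|1+\eta|}\Bigr|+\frac{n_*(r)}r\right)dA(\eta)\to0 .
$$

*(iii) If $S$ is $C^1$, then (4.1) holds for every nonreal $\eta$, and*
$$
n_Z(r)\sim\frac{|S|}{4\pi|1+\eta|}\,r,\qquad n_*(r)=O(1).
$$

*Proof.* (i) On the connected domain $\{\zeta\notin[0,\infty):\zeta^2\in\mathcal G\}$, define
$$
\varphi_j(\zeta)=4^{-j}\log|D_{2^j}(\zeta^2,\zeta)|,\qquad \varphi=\sum_{j\ge1}j^{-2}\varphi_j .
$$
The functions $\varphi_j$ are subharmonic, locally uniformly bounded above, and zero at $\zeta=-1$. Hence $\varphi$ is subharmonic and $\varphi(-1)=0$. The set $\{\varphi=-\infty\}$ is polar. Let $\mathcal E$ be its image under $\zeta\mapsto\zeta^2$.

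For $\eta\notin\mathbb R\cup\mathcal E$, both square roots of $\eta$ satisfy $\varphi_j(\zeta)\ge-Cj^2$. One root lies inside the sector spanned by $1$ and $\eta$, and the other lies outside. Proposition 4.1 therefore applies to $p(z)=(\eta,z)$ with $L=2^j$ and $m_L=j^2$. By (P2) and (3.4),
$$
L^{-3}\sum_i\chi(\mu_i/L^2)\to\frac1{2\pi^2}\int_0^\infty\bigl(|\Omega_0|\chi(s)+|\Omega_1|\chi(\eta s)\bigr)\sqrt s\,ds,\qquad\chi\in C_c(\mathbb C).
$$
The limit is homogeneous under dilation, so the convergence extends from dyadic $L$ to all $L$. This proves (4.1). The annulus $4^{j-1}<|\mu|\le4^j$ contributes $O(4^jj^2)$ to $n_Z+n_*$, and summation gives the remainder bound.

(ii) For $\chi\in C_c^\infty(\mathcal O)$ supported in $\{\eta\notin\mathbb R\}$, we have
$$
L^{-2}\sum_i\chi(\eta,\mu_i/L^2)=\frac1{2\pi}\int L^{-2}\log|D_L|\,\Delta_z\chi\,dA(z).
$$
By Theorem 3.6 and Lemma 3.4, this converges in $L^1(dA(\eta))$ to
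$$
\frac{|S|}{4\pi}\int_0^\infty\chi\bigl(\eta,(1+\eta)s\bigr)\,ds .
$$
Approximating indicator functions from above and below proves the corresponding statement for the annulus $r/4<|\mu|\le r$. Summation over the annuli with radii $r/4^j$ proves (ii).

(iii) We first show that $F_L$ has no zero, for large $L$, on any given compact subset of $(\mathcal O\setminus\mathcal Z)\cap\{\eta\notin\mathbb R\}$. Otherwise, there are eigenfields $H_L$ with parameters $(\eta_L,z_L)$ converging to a point $(\eta,z)$ of this set. We extend them quasi-periodically, translate, and normalize so that
$$
\|H_L\|_{L^2(B(0,1))}=\sup_x\|H_L\|_{L^2(B(x,1))}=1 .
$$
The numbers $1$ and $\eta$ lie in an open half-plane bounded by a line through $0$. Testing the equation with $\chi^2H_L$, for a cutoff $\chi$, therefore bounds $\operatorname{curl}H_L$ on all unit balls. Since $\operatorname{div}H_L=0$, the fields are uniformly bounded in $H^1$ on these balls.

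A subsequence converges in $L^2_{\rm loc}$ to a nonzero field $H$ with the same bounds. Since $S$ is $C^1$, we may assume that the translated material regions converge to a half-space, to $\mathbb R^3$, or to the empty set. In the last two cases $H=0$, because $|\xi|^2-w$ and $|\xi|^2-z$ never vanish.

In the half-space case, we convolve $H$ tangentially with a Schwartz function whose Fourier transform has compact support. The resulting field is bounded. On each side, its tangential Fourier transform is $e^{-\kappa_j|x_3|}\hat H(0)$, since boundedness excludes the growing solution. The symbols $\kappa_0+\kappa_1$ and $\kappa_0+\eta\kappa_1$ are smooth and, off $\mathcal Z$, have no zero. The calculation leading to (3.6) shows that every such convolution vanishes. Thus $H=0$, a contradiction.

This proves $n_*(r)=O(1)$. It also shows that the convergence in Theorem 3.6 is locally uniform on $(\mathcal O\setminus\mathcal Z)\cap\{\eta\notin\mathbb R\}$, by (P1). For each fixed nonreal $\eta$, Proposition 4.1 now applies with $m_L=1$ and gives (4.1). Property (P1) also gives
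$$
L^{-2}\log|D_L(\eta,\cdot)|\to|S|\Phi(\eta,\cdot)
$$
in $L^1_{\rm loc}$ away from the two edges of the sector. The argument of (ii), without integration over $\eta$, gives the law for $n_Z$. ∎

*Remark 4.1.* Whenever (4.1) holds, the moduli satisfy
$$
|\mu_i|\sim\left(\frac{3\pi^2i}{|\Omega_0|+|\Omega_1||\eta|^{-3/2}}\right)^{2/3}.
$$
For $\eta>0$, the same formula follows from Proposition 4.1 and (3.2). If $\operatorname{Re}\eta>0$, the eigenvalues $\nu_i$ of the Hermitian part thus obey this formula with $\operatorname{Re}\eta$ in place of $|\eta|$. This determines the limit of $|\mu_i|/\nu_i$ without a gap condition.

### 4.2. The Right Rayleigh Quotient

Let $u_i$ be a normalized eigenfield at $L=1$, with $\eta$ nonreal. The material Rayleigh quotient of [15] and the material energy fraction are
$$
q_i=\|M\operatorname{curl}u_i\|^2=\frac{\operatorname{Im}\mu_i}{\operatorname{Im}\eta},\qquad \theta_i=\frac{q_i}{\|\operatorname{curl}u_i\|^2}.
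$$
The energy identity gives $\arg\mu_i=\arg(1-\theta_i+\eta\theta_i)$. Theorem 4.2(i) is therefore a zero–one law. For $\eta\notin\mathbb R\cup\mathcal E$, the distribution of the $\theta_i$ converges to point masses at $0$ and $1$, in the ratio $|\Omega_0|:|\Omega_1||\eta|^{-3/2}$. The third ray corresponds to $\theta_i=\frac12$.

Outside a countable set of nonreal $\eta$, the eigenvalues form locally holomorphic branches. We denote their derivatives with respect to $\eta$ by $\mu_i'$. The next result bounds the defect $\mu_i'-q_i$, which appears in the numerator of the linear error factor of the quasi-Newton iteration in [15].

**Theorem 4.3.** *Let $S$ be Lipschitz and let $E\subset\mathbb C\setminus\mathbb R$ be compact. Then*
$$
\int_E\ \sum_{|\mu_i|\le r}|\mu_i'-q_i|^2\,dA(\eta)=o(r^{7/2}).
$$

By Theorem 4.2(i), the same integral with $q_i^2$ in place of $|\mu_i'-q_i|^2$ is at least $cr^{7/2}$ when $E$ has positive area. The defect is thus small relative to the quotient itself.

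*Proof.* By Proposition 3.3(2), (P2), and (3.4), the integration currents of $\{F_L=0\}$, divided by $L^3$, converge to a superposition of the lines $z=s$ and $z=s\eta$ with $s\ge0$. The smooth form
$$
\alpha=dz-\frac{\operatorname{Im}z}{\operatorname{Im}\eta}\,d\eta
$$
vanishes on each of these lines. On a branch $z=\mu_i(\eta)/L^2$, it equals $L^{-2}(\mu_i'-q_i)\,d\eta$. We test the currents against $\chi\frac{\mathrm i}2\alpha\wedge\bar\alpha$, where $\chi\ge0$ is a cutoff supported in $\{\eta\notin\mathbb R\}$ and equal to $1$ on $E\times\{|z|\le1\}$. The limit is zero, which is the assertion with $r=L^2$. ∎

### 4.3. The Nonlinear Eigenproblem

We now consider the Lorentz law
$$
\varepsilon(\omega)=\varepsilon_\infty\Bigl(1+\frac{\omega_p^2}{P(\omega)}\Bigr),\qquad P(\omega)=\omega_0^2-\omega^2+\mathrm i\Gamma\omega,
$$
with $\varepsilon_\infty>0$ and
$$
0<\Gamma<2\min\{\omega_0,\omega_p\}. \tag{4.2}
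$$
The `SCAL` and `SiC` laws of [15] satisfy (4.2). The material law stays fixed while the cell grows.

Let $V=\{\omega:\varepsilon(\omega)\in\mathcal G\}$. Its complement consists of the two poles and two zeros of $\varepsilon$, together with two compact plasmonic segments on the line $\operatorname{Im}\omega=\Gamma/2$. The eigenfrequencies $\omega_i$ in $V$ are the zeros of $F_L(1/\varepsilon(\omega),\omega^2)$, counted with multiplicity.

The resonance of the material carries this curve through the gaps of Lemma 2.1. As a result, no exceptional set is needed.

**Theorem 4.4.** *Let $S$ be Lipschitz and assume (4.2). For every $\chi\in C_c(V)$,*
$$
\lim_{L\to\infty}L^{-3}\sum_i\chi(\omega_i)=\frac1{2\pi^2}\int_0^\infty\Bigl(|\Omega_0|\sum_{\omega^2=s}\chi(\omega)+|\Omega_1|\sum_{\omega^2\varepsilon(\omega)=s}\chi(\omega)\Bigr)\sqrt s\,ds .
$$
*A compact subset of $V$ on which neither $\omega^2$ nor $\omega^2\varepsilon(\omega)$ belongs to $[0,\infty)$ contains $O(L^2)$ eigenfrequencies.*

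*Proof.* Put $p(\omega)=(1/\varepsilon(\omega),\omega^2)$, so that $z=\omega^2$ and $w=\omega^2\varepsilon(\omega)$. By (3.2), (3.4), and Proposition 4.1, it suffices to show that every component of $p^{-1}(\mathcal O)$ meets $p^{-1}(\mathcal C)$.

Let $V'$ be the set on which $z$ and $w$ are finite and lie outside $[0,\infty)$. It is the union of $p^{-1}(\mathcal O)$ and the two plasmonic segments. Removing these compact segments does not disconnect any component of $V'$. A point of $V'$ with $\operatorname{Im}z\operatorname{Im}w\ge0$ belongs to $p^{-1}(\mathcal C)$. We therefore join each point of $V'$ to such a point within $V'$.

The reflection $\omega\mapsto-\bar\omega$ conjugates $z$ and $w$. In particular, both are real on the imaginary axis, and we may assume $\omega=x+\mathrm iy$ with $x>0$. Direct calculation gives
$$
\operatorname{Im}w=\varepsilon_\infty x\left(2y+\omega_p^2\,\frac{2y\omega_0^2-\Gamma|\omega|^2}{|P|^2}\right). \tag{4.3}
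$$
This is negative for $y\le0$. Only the case $y>0$ and $\operatorname{Im}w<0$ remains.

The function $w$ is a nonconstant rational map. We lift the segment from $w(\omega)$ to $-1$ to a path starting at $\omega$. Before its endpoint, this path cannot meet the imaginary axis. If it does not meet the positive real axis, it stays in $V'$ and ends at a point with $w=-1$, as required.

Otherwise, we stop just before the path meets the positive real axis. By (4.3), we can continue slightly above that axis until we reach the circle $|\omega|=\omega_0$. On this circle, $P=\mathrm i\omega(\Gamma-2y)$. For $0<2y<\Gamma$, we obtain
$$
\operatorname{Im}w=\varepsilon_\infty x\Bigl(2y-\frac{\omega_p^2}{\Gamma-2y}\Bigr)<0,
$$
because $2y(\Gamma-2y)\le\Gamma^2/4<\omega_p^2$. The arc therefore stays in $V'$ and approaches the simple pole of $w$ at $y=\Gamma/2$. Near this pole, $1/w$ is a local coordinate. We can thus continue within $V'$ to a point with $w<0$. ∎

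### 4.4. The Mimetic Matrices

For the matrices of [15], the two rays become bounded segments, and their complement is connected. This is the situation used by Tilli [18] for Toeplitz matrices. It gives a short proof valid for every $\eta\neq0$.

Let $\mathcal A$ be the mimetic curl on a grid with $N^3$ cells and a fixed stencil. Let $\mathcal M_1$ be the projector onto the material edges, and set $\mathcal M_0=1-\mathcal M_1$ and $\mathcal M_\eta=\mathcal M_0+\eta\mathcal M_1$. The matrix $\mathcal T=N^{-2}\mathcal A^\dagger\mathcal A$ satisfies $0\le\mathcal T\le\sigma$ for a constant $\sigma$. Let $\lambda_i$ be the eigenvalues of $N^{-2}\mathcal A\mathcal M_\eta\mathcal A^\dagger$.

**Proposition 4.5.** *Let $S$ be Lipschitz and $\eta\ne0$, and put $J=[0,\sigma]\cup\eta[0,\sigma]$. Only $O(N^2)$ of the $\lambda_i$ lie outside any fixed neighborhood of $J$. For every continuous $\chi$,*
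$$
\sum_i\chi(\lambda_i)=\operatorname{tr}\mathcal M_0\chi(\mathcal T)+\operatorname{tr}\mathcal M_1\chi(\eta\mathcal T)+o(N^3).
$$

*Proof.* The $\lambda_i$ are the eigenvalues of $\mathcal M_\eta\mathcal T$. For $z\notin J$, put $c=\log(1-\mathcal T/w)-\log(1-\mathcal T/z)$, and let $W$ denote compression by $\mathcal M_1$. Since
$$
1-\mathcal M_\eta\mathcal T/z=(\mathcal M_0+\mathcal M_1e^c)(1-\mathcal T/z),
$$
we obtain
$$
\det(1-\mathcal M_\eta\mathcal T/z)=G_N(z)\exp\operatorname{tr}\bigl[\mathcal M_0\log(1-\mathcal T/z)+\mathcal M_1\log(1-\mathcal T/w)\bigr], \tag{4.4}
$$
where $G_N=\det\bigl(W(e^c)e^{-W(c)}\bigr)$. As in (3.1),
$$
W(e^c)e^{-W(c)}-1=\int_0^1(\mathcal M_1e^{sc}\mathcal M_0)(\mathcal M_0c\mathcal M_1)e^{-sW(c)}\,ds .
$$

Only $O(N^2)$ stencils meet both phases, so $\|[\mathcal T,\mathcal M_1]\|_2=O(N)$. In an eigenbasis of $\mathcal T$, one sees that $\|[f(\mathcal T),\mathcal M_1]\|_2\le\operatorname{Lip}(f)\|[\mathcal T,\mathcal M_1]\|_2$. The last integral therefore has trace norm $O(N^2)$, and $\log|G_N|\le CN^2$ locally.

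The complement of $J$ in the Riemann sphere is connected, and $G_N(\infty)=1$. Properties (P1) and (P2) give the zero count and show that $N^{-3}\log|G_N|\to0$ in $L^1_{\rm loc}(\mathbb C\setminus J)$. By (4.4), $N^{-3}\log|G_N|$ is the logarithmic potential of the normalized difference of the two measures in the statement. These measures have uniformly bounded masses and supports, so the potentials are bounded in $L^2_{\rm loc}(\mathbb C)$. They consequently tend to zero in $L^1_{\rm loc}(\mathbb C)$, and taking Laplacians completes the proof. ∎

Kernel compensation only moves zero eigenvalues along the positive axis. It therefore does not change the number of eigenvalues at a fixed distance from the two rays.

## 5. Conclusion

The spectral determinant of a two-phase crystal with a Lipschitz interface splits into a zero-free volume factor and an interface determinant. Continuation in the contrast controls the second factor inside the numerical range. This gives a separate Weyl law for each phase outside a polar set of nonreal contrasts, and a surface law for the Zenneck modes in the mean. For a $C^1$ interface, both laws hold at every nonreal contrast. For Lorentz materials satisfying (4.2), the nonlinear volume law holds on $V$ with no exceptional parameters.

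The same factorization shows that the right Rayleigh quotient recovers the eigenvalue derivative in mean square as the band index grows. This does not establish convergence of the quasi-Newton iteration for each individual mode. We also have not decided whether the exceptional set in Theorem 4.2(i) can be removed for every Lipschitz interface.

## References

1. M. S. Agranovich and A. S. Markus. On spectral properties of elliptic pseudo-differential operators far from self-adjoint ones. *Z. Anal. Anwendungen* 8, 1989.
2. L. Al Sheikh and J. L. Jaramillo. A geometric approach to QNMs in optics: application to pseudospectrum and structural stability. arXiv:2607.25133, 2026.
3. M. Sh. Birman and N. Filonov. Weyl asymptotics of the spectrum of the Maxwell operator with non-smooth coefficients in Lipschitz domains. *Amer. Math. Soc. Transl. Ser. 2* 225, 2008.
4. K. Kh. Boimatov and A. G. Kostyuchenko. Spectral asymptotics of nonselfadjoint elliptic systems of differential operators on bounded domains. *Math. USSR-Sb.* 71, 1992.
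5. W. Bordeaux Montrieux and J. Sjöstrand. Almost sure Weyl asymptotics for non-self-adjoint elliptic operators on compact manifolds. *Ann. Fac. Sci. Toulouse Math.* 19, 2010. arXiv:0903.2937.
6. R. M. Brown. The trace of the heat kernel in Lipschitz domains. *Trans. Amer. Math. Soc.* 339, 1993.
7. T. Christiansen. Several complex variables and the distribution of resonances in potential scattering. *Comm. Math. Phys.* 259, 2005.
8. F. Colombini and V. Petkov. Weyl formula for the negative dissipative eigenvalues of Maxwell's equations. *Arch. Math.* 110, 2018.
9. E. B. Davies. Eigenvalues of an elliptic system. *Math. Z.* 243, 2003.
10. T.-C. Dinh and D.-V. Vu. Asymptotic number of scattering resonances for generic Schrödinger operators. *Comm. Math. Phys.* 326, 2014.
11. T. Dohnal, M. Plum, K. M. Schmidt, and I. Wood. Spectrum of the Maxwell equations for a flat interface between non-homogeneous dispersive media in 2D and 3D. arXiv:2606.04224, 2026.
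12. T. Ehrhardt. A generalization of Pincus' formula and Toeplitz operator determinants. *Arch. Math.* 80, 2003.
13. I. C. Gohberg and E. I. Sigal. An operator generalization of the logarithmic residue theorem and the theorem of Rouché. *Math. USSR-Sb.* 13, 1971.
14. L. Hörmander. *Notions of Convexity*. Birkhäuser, 1994.
15. C. Jin and H. Xie. Kernel compensation and quasi-Newton iteration for nonlinear non-Hermitian eigenproblems in photonic crystals. arXiv:2611.25791, 2026.
16. R. Seeley. A simple example of spectral pathology for differential operators. *Comm. Partial Differential Equations* 11, 1986.
17. B. Simon. *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.
18. P. Tilli. Some results on complex Toeplitz eigenvalues. *J. Math. Anal. Appl.* 239, 1999.
19. H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants. II. *Adv. Math.* 21, 1976.
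20. J. Zenneck. Über die Fortpflanzung ebener elektromagnetischer Wellen längs einer ebenen Leiterfläche und ihre Beziehung zur drahtlosen Telegraphie. *Ann. Phys.* 328, 1907.
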